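# A Short Proof of Exponential Convergence for Soft Margin Classification of Bounded Separable Data

Claude

*Autonomous unpublished manuscript*

## Abstract

For bounded data that are linearly separable with a positive margin, Zhang proved that the soft margin support vector machine, with a fixed and sufficiently small regularization parameter, has an expected misclassification error that is exponentially small in the sample size. We give a short, self-contained proof. The true risk is replaced by the training losses one at a time, and a single number is followed: the amount by which the population solution fails to be optimal. Completing a square gives a recursion for this number, and the recursion gives the exponential bound. The proof uses no subgradients, no weak compactness and no quoted concentration inequality. The same recursion gives Zhang's bounds for non-separable data under his Bernstein moment condition. All constants are at least as good as the original ones.

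## 1 Introduction

A linear classifier predicts the label $y\in\{-1,1\}$ of an input $x$ from the sign of $w^Tx$. Here $x$ and the weight $w$ lie in a real Hilbert space of finite or infinite dimension,¹ with inner product $w^Tx$ and norm $\|\cdot\|$. Under a distribution $D$ of $(x,y)$, the misclassification error of $w$ is

$$\operatorname{err}(w)=P_D(w^Txy\le 0).$$

Given independent samples $(x^1,y^1),\dots,(x^n,y^n)$ from $D$ and a parameter $\lambda>0$, the soft margin method [3] computes

$$w_n(\lambda)=\arg\min_w\ \frac1n\sum_{i=1}^n\max(0,1-w^Tx^iy^i)+\frac\lambda2\|w\|^2. \tag{1}$$

Its population counterpart is

$$w_*(\lambda)=\arg\min_w\ E_D\max(0,1-w^Txy)+\frac\lambda2\|w\|^2, \tag{2}$$

whose margin we denote by $\gamma(\lambda)=\sup\{a:P_D(w_*(\lambda)^Txy\le a)=0\}$.

Call $D$ *separable* if some $w$ satisfies $w^Txy\ge1$ almost surely. These $w$ form a closed convex set, and $w_*$ denotes its unique element of least norm. The main theorem of Zhang [16, Section 3] concerns separable distributions with $\|x\|\le M$ almost surely. It states that $\gamma(\lambda)\ge1-M\|w_*(\lambda)-w_*\|>0$ for all sufficiently small $\lambda$, and that for such $\lambda$

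$$E\operatorname{err}(w_n(\lambda))\le2\exp\left(-\frac{n\lambda^2\gamma(\lambda)^2}{32M^4+8\lambda\gamma(\lambda)M^2}\right). \tag{3}$$

Throughout, $E$ and $P$ without a subscript refer to the training sample.

Our purpose is to prove this theorem by simpler means. We obtain (3) with the smaller denominator $8M^4$. We also recover the more general statements from which Zhang derives it, under his assumptions.

Section 2 reviews the existing proof techniques and identifies what we borrow. Section 3 contains the complete proof. Section 4 relates it to the original argument through two examples.

## 2 Some known approaches to exponential bounds

The central task is to bound the tail of $\|w_n(\lambda)-w_*(\lambda)\|$. Zhang [16] starts from the first order condition of (2). Since the loss is not differentiable, this requires a measurable choice of subgradients with a prescribed mean, and so an interchange of subdifferential and integral. He then bounds the distance by the norm of an average of random vectors, and quotes a Bernstein inequality in Hilbert space [15]. A separate weak compactness argument shows that $w_*(\lambda)\to w_*$. The same reduction to random vectors is developed for general kernel machines in [14], and for differentiable stochastic programs in [7].

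A second approach is algorithmic stability [1, 13]. One bounds the effect of changing a training point, deduces a bound on the expected distance by exchanging that point with a fresh one, and then applies McDiarmid's inequality. Unbounded data call for an extension of that inequality; see Escande [4]. Deeper concentration results for stable algorithms also give sharp excess risk bounds for strongly convex Lipschitz losses [6, 8]. Exponential rates for the hinge loss have been obtained from uniform convergence as well, under different distributional assumptions [2].

Each of these approaches reduces the problem to a concentration theorem that needs its own proof. We observe that the reduction can be omitted. The optimality gap of $w_*(\lambda)$ already obeys the recursion of a squared norm under a centered increment, so the exponential moment method applies to it directly.

The individual devices are classical. Replacing terms one at a time is Lindeberg's method. The completion of the square is the usual step in the analysis of follow-the-regularized-leader [9, Chapter 7], and Rakhlin and Sridharan [12] derive martingale tail bounds from such online inequalities. Bounding a convex function by its chord is Hoeffding's device [5]. The hyperbolic cosine, and the factor $e^{tc}-tc$ for unbounded data, come from the inequalities of Pinelis and Sakhanenko [11] and Pinelis [10] for sums of random vectors, which are the closest precedents of our argument. Section 3.1 adapts the Cauchy sequence proof of the projection theorem. Our contribution is to run this calculation on the optimality gaps of the interpolating problems (6), which to our knowledge has not been done before.

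## 3 Exponential convergence

Assume $E_D\|x\|<\infty$, and write

$$\ell_i(w)=\max(0,1-w^Tx^iy^i),\qquad R(w)=E_D\max(0,1-w^Txy).$$

These functions are nonnegative and convex, with Lipschitz constants $\|x^i\|$ and $E_D\|x\|$ respectively.

We need one fact about minimization. If $\Phi(w)-\|w\|^2$ is nonnegative, convex and continuous, then $\Phi$ has a unique minimizer $u$, and

$$\Phi(w)\ge\Phi(u)+\|w-u\|^2\qquad\text{for all }w. \tag{4}$$

Indeed, for $0<s<1$, convexity and expansion of the squared norm give

$$\inf\Phi\le\Phi((1-s)v+sw)\le(1-s)\Phi(v)+s\Phi(w)-s(1-s)\|w-v\|^2.$$

Taking $s=1/2$ shows that a minimizing sequence is Cauchy, so a minimizer $u$ exists. Taking $v=u$, dividing by $s$ and letting $s\to0$ gives (4).

### 3.1 Continuity of the regularized solution

We show that if $D$ is separable, then $\|w_*(\lambda)-w_*\|\to0$ as $\lambda\to0$.

The vector $w_*(\lambda)$ minimizes $F_\lambda(w)=\|w\|^2+\frac2\lambda R(w)$. Let $V(\lambda)$ be the minimum value. For $0<\mu<\lambda$, we use (4), then $F_\lambda\le F_\mu$, then $R(w_*)=0$:

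$$V(\lambda)+\|w_*(\mu)-w_*(\lambda)\|^2\le F_\lambda(w_*(\mu))\le V(\mu)\le\|w_*\|^2. \tag{5}$$

Thus $V(\lambda)$ increases to a finite limit as $\lambda\downarrow0$. By (5) again, $w_*(\lambda)$ is Cauchy and has a limit $v$. The inequality $F_\lambda(w_*(\lambda))\le\|w_*\|^2$ forces $\|v\|\le\|w_*\|$ and $R(v)=0$. The latter means that $v^Txy\ge1$ almost surely, so $v=w_*$.

### 3.2 Accuracy of the estimated hyperplane

Fix $\lambda>0$ and $n\ge1$. Separability is not needed until Theorem 3.2. For $k=0,\dots,n$, let $u_k$ be the minimizer of

$$\Phi_k(w)=\|w\|^2+\frac2{\lambda n}\Big(\sum_{i\le k}\ell_i(w)+(n-k)R(w)\Big). \tag{6}$$

Then $u_0=w_*(\lambda)$ and $u_n=w_n(\lambda)$. Define $r_k\ge0$ through the optimality gap of $u_0$:

$$r_k^2=\Phi_k(u_0)-\Phi_k(u_k).$$

We have $r_0=0$, and (4) gives

$$\|u_k-u_0\|\le r_k. \tag{7}$$

Consider step $k$. The increment $h=\Phi_k-\Phi_{k-1}=\frac2{\lambda n}(\ell_k-R)$ is $2c$-Lipschitz for any $c\ge(\|x^k\|+E_D\|x\|)/(\lambda n)$. With $d=\|u_k-u_{k-1}\|$, inequality (4) for $\Phi_{k-1}$ gives

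$$\Phi_k(u_k)\ge\Phi_{k-1}(u_{k-1})+d^2+h(u_{k-1})-2cd\ge\Phi_{k-1}(u_{k-1})+h(u_{k-1})-c^2.$$

Subtracting this from $\Phi_k(u_0)=\Phi_{k-1}(u_0)+h(u_0)$, we obtain the recursion

$$r_k^2\le r_{k-1}^2+2\theta c\,r_{k-1}+c^2,\qquad\text{where}\quad 2\theta c\,r_{k-1}=h(u_0)-h(u_{k-1}). \tag{8}$$

By (7), $|h(u_0)-h(u_{k-1})|\le2c\,r_{k-1}$. So this defines a number $\theta\in[-1,1]$, which we take to be $0$ when $c\,r_{k-1}=0$.

Let $E_k$ denote expectation over the $k$-th sample with the earlier ones fixed. Then $u_0$, $u_{k-1}$ and $r_{k-1}$ are fixed, and $E_kh(w)=0$ for each fixed $w$. Therefore

$$E_k(\theta c)=0. \tag{9}$$

The bound on $r_k^2$ in (8) is the convex combination

$$\tfrac{1+\theta}2(r_{k-1}+c)^2+\tfrac{1-\theta}2(r_{k-1}-c)^2.$$

For $t>0$, the function $s\mapsto\cosh(t\sqrt s)=\sum_jt^{2j}s^j/(2j)!$ is increasing and convex on $[0,\infty)$. Applying it and using the addition formula for $\cosh$, we get

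$$\cosh(tr_k)\le\cosh(tr_{k-1})\cosh(tc)+\theta\sinh(tr_{k-1})\sinh(tc). \tag{10}$$

It remains to take expectations. Only part (a) below is needed for the main theorem.

**Theorem 3.1** *Let $\lambda,\delta,M>0$.*

*(a) If $\|x\|\le M$ almost surely, then*

$$P(\|w_n(\lambda)-w_*(\lambda)\|\ge\delta)\le2\exp\left(-\frac{n\lambda^2\delta^2}{8M^2}\right).$$

*(b) If $b>0$ and $E_D\|x\|^l\le\frac b2\,l!\,M^l$ for all integers $l\ge2$, then*

$$P(\|w_n(\lambda)-w_*(\lambda)\|\ge\delta)\le2\exp\left(-\frac{n\lambda^2\delta^2}{8bM^2+4\lambda\delta M}\right).$$

*Proof.* By (7) and Markov's inequality, the probability is at most

$$2e^{-t\delta}\,E\cosh(tr_n). \tag{11}$$

(a) Take the constant $c=2M/(\lambda n)$. By (9), the last term of (10) has conditional mean zero. Hence

$$E\cosh(tr_n)\le(\cosh tc)^n\le e^{nt^2c^2/2}.$$

Now put $t=\delta/(nc^2)$ in (11).

(b) At step $k$, take $c=(\|x^k\|+E_D\|x\|)/(\lambda n)$. With $A=2M/(\lambda n)$, Jensen's inequality gives $E_kc^l\le(2/(\lambda n))^lE_D\|x\|^l\le\frac b2\,l!\,A^l$ for $l\ge2$.

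Since $\theta\sinh(tc)\le\theta tc+(\sinh(tc)-tc)$, where the bracket is nonnegative, and since $\sinh\le\cosh$, inequality (10) implies

$$\cosh(tr_k)\le\cosh(tr_{k-1})\,(e^{tc}-tc)+t\theta c\sinh(tr_{k-1}).$$

The last term again has conditional mean zero by (9). For $0<t<1/A$,

$$E_k(e^{tc}-tc)=1+\sum_{l\ge2}\frac{t^lE_kc^l}{l!}\le1+\frac{bt^2A^2}{2(1-tA)}.$$

Hence $E\cosh(tr_n)\le\exp\big(nbt^2A^2/(2(1-tA))\big)$. With $t=\delta/(nbA^2+A\delta)$, the expression (11) is at most $2\exp\big(-\delta^2/(2nbA^2+2A\delta)\big)$, which is the stated bound. $\square$

Part (b) implies Corollary 3.1 of [16], where the denominator is $32bM^2+8\lambda\delta M$. Corollary 3.2 of [16] is likewise implied by the following bound.

**Corollary 3.1** *Under the moment condition of Theorem 3.1(b), for all fixed $\lambda,\gamma,K>0$,*

$$E\operatorname{err}(w_n(\lambda))\le P_D(w_*(\lambda)^Txy\le\gamma)+P_D(\|x\|\ge K)+2\exp\left(-\frac{n\lambda^2\gamma^2}{8bK^2M^2+4\lambda\gamma KM}\right).$$

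*Proof.* If $w_*(\lambda)^Txy>\gamma$, $\|x\|<K$ and $\|w_n(\lambda)-w_*(\lambda)\|<\gamma/K$, then $w_n(\lambda)^Txy>0$. Apply the union bound and Theorem 3.1(b) with $\delta=\gamma/K$. $\square$

We now return to separable problems and obtain the main theorem, which contains (3).

**Theorem 3.2** *Let $D$ be separable, with $\|x\|\le M$ almost surely. Then $\gamma(\lambda)\ge1-M\|w_*(\lambda)-w_*\|$, and the right side tends to $1$ as $\lambda\to0$. For every $\lambda>0$ with $\gamma(\lambda)>0$ and every $n\ge1$,*

$$E\operatorname{err}(w_n(\lambda))\le P\big(\operatorname{err}(w_n(\lambda))>0\big)\le2\exp\left(-\frac{n\lambda^2\gamma(\lambda)^2}{8M^4}\right).$$

*Proof.* Almost surely, $w_*(\lambda)^Txy\ge1-M\|w_*(\lambda)-w_*\|$. Together with Section 3.1, this proves the first assertion. Similarly, for each training sample and $D$-almost every $(x,y)$,

$$w_n(\lambda)^Txy\ge\gamma(\lambda)-M\|w_n(\lambda)-w_*(\lambda)\|.$$

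So the error is zero unless $\|w_n(\lambda)-w_*(\lambda)\|\ge\gamma(\lambda)/M$. Apply Theorem 3.1(a) with $\delta=\gamma(\lambda)/M$. $\square$

## 4 Examples

The first example shows that the choice of subgradients, which our proof avoids, is a real step in the original argument.

**Example 4.1** Take the distribution of [16, Example 4.1], in which $xy$ equals $z_1=[1,0]$ with probability $1-p$ and $z_2=[-1,1]$ with probability $p$. Let $0<p<2/5$ and $\lambda\le p/2$, so that $1-p\ge3\lambda$ and $p\ge2\lambda$. With $v=[1,2]=3z_1+2z_2$,

$$F_\lambda(w)\ge\|w\|^2+6(1-w^Tz_1)+4(1-w^Tz_2)=\|w-v\|^2+5,$$

with equality at $v$. Hence $w_*(\lambda)=v$ and $\gamma(\lambda)=1$. For $\lambda=p/2$, Theorem 3.2 bounds the expected error by $2\exp(-np^2/128)$.

Both points lie exactly at the corner of the loss. The first order condition holds only if the loss is assigned the slope $-3\lambda/(1-p)$ at $z_1$ and the different slope $-2\lambda/p$ at $z_2$. No single convention for the derivative at the corner will do. The recursion (8) involves only values of the loss, so this choice never arises. $\square$

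The second example shows what has become of the vector inequality quoted in [16].

**Example 4.2** Let $\|x\|\le M$ and $\lambda\ge M^2$. Put $m_k=\frac1n\big(\sum_{i\le k}x^iy^i+(n-k)E_Dxy\big)$. Then $\Phi_k(w)\ge\|w\|^2+\frac2\lambda(1-w^Tm_k)$, with equality on the ball $\|w\|\le1/M$. The right side is minimized at $m_k/\lambda$, which lies in that ball. Therefore $u_k=m_k/\lambda$ and

$$r_k=\|u_k-u_0\|=\frac1{\lambda n}\Big\|\sum_{i\le k}(x^iy^i-E_Dxy)\Big\|.$$

In this case, Theorem 3.1(a) is a Hoeffding inequality for averages in Hilbert space. $\square$

Thus any proof of Theorem 3.1(a) also proves such a vector inequality. In Example 4.2, the recursion (8) comes from expanding a squared norm. Section 3.2 shows that one completion of a square extends it to every $\lambda>0$, after which the calculation is the same.

## 5 Conclusion

We have proved Zhang's exponential bound for bounded separable data, and his bounds for general data under a Bernstein moment condition, from the quadratic growth inequality (4). Applied as $\lambda$ decreases, it shows that the population solutions converge to the optimal hyperplane. Applied as samples replace the true risk, it gives the recursion (8), and hence the exponential tail. As in [16], the result concerns the soft margin method with $\lambda>0$, and its rate depends on the distribution through $\lambda\gamma(\lambda)/M^2$.

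## Footnotes

¹ As usual for random vectors, $x$ takes its values in a closed subspace with a countable dense subset. All minimizers lie in that subspace, and they are measurable functions of the sample. Indeed, $\min\Phi_k$ is an infimum over a fixed dense sequence. By (4), $u_k$ is the limit as $j\to\infty$ of the first term of that sequence whose value is within $1/j$ of the minimum.
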